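# Coalitional game with supermodular opinions: a non-empty Bayesian core and the risk aversion needed to keep it

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the coalitional game with opinion exchange of Jiang, Roozbehani and Dahleh, each player's opinion is a normal sample of the payoff function, truncated to the supermodular functions. We study this model when the value of the grand coalition is known and the $n$ players have a common variance $\sigma^2$. For every supermodular ground truth, the Bayesian core is non-empty before any exchange with probability $1-e^{-\Omega(\sqrt n)}$. In this setting, that reverses the earlier claim that it is empty for large $n$. We then determine how much risk aversion keeps it non-empty when players lie as in the equilibrium of that paper. For every strongly connected aperiodic network, the amount needed in the worst case over ground truths is given, up to absolute constants, by an explicit expression in mean first passage times. An example shows that the common variance cannot be dropped in general.

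## I. Introduction

Players who form a coalition often disagree about what its sub-coalitions could earn. If they shared one supermodular payoff function, its Shapley value would be a stable allocation [1]. When each player holds a different supermodular function, each one believes that stable allocations exist, but there may be none on which they all agree.

Several models address such uncertainty. Two papers [2], [3] defined versions of the Bayesian core, and a recent survey is [4]. Another paper [5] gave out-of-sample guarantees for players with private samples, either assuming that the sampled core is non-empty or relaxing it. The closest work is by Jiang, Roozbehani and Dahleh [6], whose model we use. Their Proposition 1 states that truncated normal opinions have an empty Bayesian core with probability tending to one. Their Theorem 2 states that, for strictly supermodular initial opinions, strategic exchange leads to a non-empty Bayesian core if a risk aversion parameter $p_o$ is large enough. It gives no bound on $p_o$, and the role of the network is left as future work. We know of no later bound.

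This paper shows how far these statements can be taken. Throughout, the value of the grand coalition is known, as in [6, Section III-B]. There are three findings.

First, with a common variance $\sigma^2$, a single allocation satisfies every player's constraints with high probability, whatever the supermodular ground truth. It does so with a margin of order $\sigma/n$, which is the best possible order. The reason is that truncation pushes a sample away from the boundary of the supermodular set, an effect known for random surfaces as entropic repulsion [7].

Second, with a common variance and the equilibrium of [6], risk aversion of order $\theta\,\Gamma(W)/\sigma$ suffices for every supermodular ground truth. Here $\theta$ is the trust parameter, and $\Gamma(W)$ is an explicit quantity of the strongly connected aperiodic network $W$. On every such network this order is necessary for some strictly supermodular ground truths, no matter how the payoff is divided.

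Third, with unequal variances the Bayesian core can be empty with high probability, although not for a symmetric ground truth.

Section II gives the model. Section III proves the first finding as Theorem 1, and Section IV proves the second as Theorem 2. Section V gives two examples that limit further improvement, and Section VI concludes.

## II. Coalitional games and opinion models

### A. Notations and definitions

Let $N=\{1,\dots,n\}$. A coalition is *proper* if it is neither $\emptyset$ nor $N$, so there are $m=2^n-2$ proper coalitions. The letters $c$ and $A$ denote positive absolute constants that may change between uses. Constants in $O(\cdot)$ are also absolute, and $n$ is always larger than an absolute constant.

For set functions, write
$$\langle x,y\rangle=2^{-n}\sum_{C\subseteq N}x(C)y(C),\qquad \|x\|^2=\langle x,x\rangle,\qquad \partial_ix(C)=x(C\cup i)-x(C\setminus i).$$
Let $\chi_i(C)$ be $1$ if $i\in C$ and $-1$ otherwise. A set function is *symmetric* if it depends only on $|C|$.

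**Definition (Supermodularity).** A *square* $e$ with *directions* $i\ne j$ has four *corners* $C$, $C\cup i$, $C\cup j$ and $C\cup\{i,j\}$, where $i,j\notin C$. Its *level* is $|C|+1$, and $\Delta_ex=\partial_i\partial_jx(C)$. The function $x$ is supermodular if $\Delta_ex\ge0$ for all $e$, and strictly supermodular if all these inequalities are strict.

For supermodular $x$, each $\partial_ix$ is non-decreasing. We call
$$\omega_i(x)=\partial_ix(N)-\partial_ix(\emptyset)\ge0$$
the *width* of player $i$.

The Shapley value is $\phi_j(x)=x(N)/n+\sum_{C\text{ proper}}d_j(C)x(C)$. Its coefficients are determined by the identity, valid for all $a\in\mathbb R^n$,
$$\sum_ja_jd_j(C)=\binom n{|C|}^{-1}\Big(\frac1{|C|}\sum_{j\in C}a_j-\frac1{n-|C|}\sum_{j\notin C}a_j\Big).\tag{1}$$
In particular $\sum_jd_j=0$. For an allocation $g$, write $g(S)=\sum_{j\in S}g_j$.

### B. Coalitional game with random opinions

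Fix a supermodular ground truth $v$ with $v(\emptyset)=0$, and fix $\sigma>0$. Let $\gamma$ be the law of a set function that equals $v$ at $\emptyset$ and $N$ and has independent $\mathcal N(v(C),\sigma^2)$ values at the proper coalitions. Let $\mathcal K$ be the set of supermodular functions that equal $v$ at $\emptyset$ and $N$.

An *opinion* $X$ has the law $\gamma$ conditioned on $\mathcal K$. Its mean $\mu=\mathbb EX$ is strictly supermodular.

**Definition 1 ([6]).** The Bayesian core of $v_1,\dots,v_n$ is the set of allocations $g$ with $g(N)\le v(N)$ and $g(S)\ge v_i(S)$ for all $i$ and all proper $S$.

We use two published facts. By Prékopa's theorem [8], marginals of log-concave functions are log-concave. By the Brascamp–Lieb inequality [9], a normal law with covariance $\sigma^2I$ and any center, conditioned on a convex set, has covariance at most $\sigma^2I$.

An exponential tilt only moves the center. Hence the logarithmic moment generating function of $X$ has Hessian at most $\sigma^2I$ everywhere. It follows that, for every affine functional $L$,
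$$\mathbb P\{|L(X)-L(\mu)|\ge z\}\le2\exp\Big(-\frac{z^2}{2\sigma^2\,\mathrm{Lip}(L)^2}\Big),\tag{2}$$
where $\mathrm{Lip}(L)$ is the Euclidean norm of the coefficients of $L$ on the proper coalitions. Also, for fixed $v(N)$, the map $v\mapsto\mu$ has Jacobian $\mathrm{Cov}(X)/\sigma^2$, so it is 1-Lipschitz.

### C. Opinion exchange

Let $W=[w_{ij}]$ be an irreducible aperiodic stochastic matrix with stationary distribution $t$, and let $\theta\in(0,1)$. Each player $j$ adds a lie $u_j$ to his or her report, and opinions follow
$$v_i[k+1]=\theta\sum_jw_{ij}\big(v_j[k]+u_j\big)+(1-\theta)v_i[k].\tag{3}$$

In [6], player $j$ weighs the Shapley payoff at the average opinion against $p_j$ times the variance of the lies. When $p_j=p_ot_j$ with $p_o>0$, the equilibrium used in their Theorems 1 and 2 is
$$u_j=\frac{\theta d_j}{2p_ot_j},\tag{4}$$
with $u_j(\emptyset)=u_j(N)=0$. Our results on strategic players concern this equilibrium.

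## III. Stable coalition with truth-telling players

By scaling, we take $\sigma=1$ in all lemmas and in the proof of Theorem 1.

### A. Prices of the supermodularity constraints

For a vector $b$ indexed by squares, let
$$\Psi(b)=\log\gamma\{x:\Delta_ex\ge b_e\text{ for all }e\}.$$
This is finite, because $|C|(|C|-n)/2$ vanishes at $\emptyset$ and $N$ and has every $\Delta_e$ equal to one. The function $\Psi$ is non-increasing, and it is concave by Prékopa's theorem. Hence there are prices $\lambda_e\ge0$ such that
$$\Psi(b)\le\Psi(0)-\sum_e\lambda_eb_e\quad\text{for all }b.\tag{5}$$
Define
$$Z(h)=2^{-n}\sum_e\lambda_e\Delta_eh,\qquad \Lambda(C)=\sum_{e\text{ with corner }C}\lambda_e,\qquad \zeta=\mu-v.$$
Write $D(Y)$ for the relative entropy of the law of $Y$ with respect to $\gamma$, and $H$ for Shannon entropy.

**Lemma 1.** *Suppose that $D(Y)<\infty$. Let $b$ be an integrable discrete function of $Y$ with finite entropy, such that $\Delta_eY\ge b_e$ for all $e$. Then*
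$$\sum_e\lambda_e\,\mathbb Eb_e\le H(b)+D(Y)-D(X).$$

*Proof.* A law supported on a set $E$ has relative entropy at least $-\log\gamma(E)$. Therefore
$$D(Y)+H(b)=\sum_\beta\mathbb P\{b=\beta\}\,D(Y\mid b=\beta)\ge-\mathbb E\Psi(b).$$
Now apply (5) and $D(X)=-\Psi(0)$. ∎

**Lemma 2.** *The following statements hold.*

*(a) $\|\zeta\|^2\le\mathbb E\|X-v\|^2\le1$.*

*(b) There are $\alpha_0,\alpha_1\ge0$, with $\alpha:=\alpha_0+\alpha_1\le1$ and $|\alpha_0-\alpha_1|\le n^{-1/2}$, such that every set function $h$ satisfies*
$$Z(h)=\langle\zeta,h\rangle+\alpha_0h(\emptyset)+\alpha_1h(N).$$

*(c) $Z(\mu)\le1$, and $\lambda_e\Delta_e\mu\le1$ for every $e$.*

*(d) If a proper coalition $C$ is a corner of $e$, then $\Delta_e\mu\ge1/(4+2\Lambda(C))$.*

*Proof.* (a) The set $\mathcal K$ is convex and contains $v$. Given the direction of $X-v$, conditioning on $\mathcal K$ only truncates its length from above. Thus $\mathbb E\|X-v\|^2\le m2^{-n}$. The other inequality is Jensen's.

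(b) First suppose that $h(\emptyset)=h(N)=0$. Then $\Psi(\epsilon\Delta h)=\log\gamma(\mathcal K+\epsilon h)$, whose derivative at $\epsilon=0$ is $-2^n\langle\zeta,h\rangle$. Using (5) for both signs of $\epsilon$ gives $Z(h)=\langle\zeta,h\rangle$.

For general $h$, subtract $(1-|C|/n)h(\emptyset)+(|C|/n)h(N)$, on which $Z$ vanishes. This gives the formula with
$$\alpha_0=-\langle\zeta,1-|C|/n\rangle,\qquad\alpha_1=-\langle\zeta,|C|/n\rangle.$$
These numbers are the values of $Z$ at the indicators of $\emptyset$ and $N$. Both indicators are supermodular, so the numbers are non-negative. The two upper bounds follow from (a) and Cauchy–Schwarz.

(c) Apply Lemma 1 to $Y=(1-\epsilon)X+\epsilon\mu$ and $b=\epsilon\Delta\mu$. The contraction lowers differential entropy by $-m\log(1-\epsilon)$, and $\mathbb E\|Y-v\|^2\le\mathbb E\|X-v\|^2$. Hence $\epsilon2^nZ(\mu)\le-m\log(1-\epsilon)$. Let $\epsilon\to0$.

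Next, (5) gives $\mathbb P\{\Delta_eX\ge z\}\le\exp(-\lambda_ez)$ for $z\ge0$. Integrating over $z$ gives the second claim.

(d) Given all other coordinates, $X(C)$ is a normal variable truncated to an interval. Let $\eta$ be the sum of its conditional densities at the two endpoints.

Moving $x(C)$ by at most $\epsilon$ changes only the squares with corner $C$, each by at most $\epsilon$. So (5) gives
$$\gamma(\mathcal K+[-\epsilon,\epsilon]\mathbf 1_C)\le\exp(\epsilon\Lambda(C))\,\gamma(\mathcal K),$$
where $\mathbf 1_C$ is the coordinate vector of $C$. Letting $\epsilon\to0$, Fatou's lemma gives $\mathbb E\eta\le\Lambda(C)$.

The conditional density is at most $2+\eta$, as three cases show.

- If $v(C)$ is outside the interval, the maximum is at an endpoint.
- If it is inside and both endpoints are within distance one of it, each endpoint value exceeds half the maximum.
- Otherwise the density exceeds half its maximum on an interval of length one, so the maximum is below two.

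Thus the non-negative variable $\Delta_eX$ has density at most $2+\Lambda(C)$. Its mean is therefore at least $1/(4+2\Lambda(C))$. ∎

### B. Repulsion and rigidity

The next lemma shows that $\mu$ keeps a distance from most constraints. The distance is larger when $\alpha$ is small.

**Lemma 3.** *Let $\delta=c/(n+n^{3/2}\alpha)$ with $c$ sufficiently small. Call $C$ good if $\Delta_e\mu\ge\delta$ for every square with corner $C$. At most a fraction $1/32$ of the coalitions are not good.*

*Proof.* Put $y=|C|-n/2$. Let $h=y^2/2$ for $|y|\le5\sqrt n$, and continue it along its tangent lines. Then $h$ is supermodular, $\|h\|\le n$, and $h(\emptyset)=h(N)\le3n^{3/2}$.

Every square with a corner in the range $|y|\le4\sqrt n$ has $\Delta_eh=1$. By Lemma 2(a,b),
$$2^{-n}\sum_{C:\,|y|\le4\sqrt n}\Lambda(C)\le4Z(h)\le4n+12n^{3/2}\alpha.$$
By Chebyshev's inequality, at most $1/64$ of all coalitions lie outside this range. By Markov's inequality, at most another $1/64$ have $\Lambda(C)$ above 64 times the right side. Lemma 2(d) applies to the rest. ∎

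When $\alpha$ is large, Lemma 3 alone does not beat the fluctuations allowed by (2). In that case we show that many players have almost constant marginal contributions. The proof rounds linear forms and pays for their entropy, a device from discrepancy theory [10].

**Lemma 4.** *If $\alpha\ge20n^{-1/4}$, then at least $n/4$ players satisfy $\omega_i(\mu)=O(n^{-3/4}\log n)$.*

*Proof.* Let $T_ix(C)=x(C\triangle\{i\})$. Let $q_i$ be the part of $Z(\mu)$ contributed by squares with direction $i$, so that $\sum_iq_i\le2$. Put $\ell=6\log_2n$. We first show that
$$Z(\mu-T_i\mu)\le(\ell+1)q_i+O(1/n).\tag{6}$$

Let $U$ exchange the coordinates $C$ and $C\triangle\{i\}$, except that it fixes the four coordinates $\emptyset$, $\{i\}$, $N\setminus i$ and $N$. Put $Y=\mu+U(X-\mu)$. The vectors $Y$ and $X$ have the same differential entropy, the same mean and the same total variance. Hence $D(Y)=D(X)$.

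Call a square *exceptional* if one of the four fixed coalitions is among its corners. There are at most $2n^2$ of these. We define lower bounds $b_e\le\Delta_eY$ in three cases.

1. Suppose that $e$ is not exceptional and $i$ is not a direction of $e$. Then $\Delta_eT_iX\ge0$, and we take $b_e=\Delta_e(\mu-T_i\mu)$.

2. Suppose that $e$ is not exceptional and $i$ is a direction of $e$. Then $\Delta_eT_iX=-\Delta_eX$. We take
$$J_e=\Big\lfloor\frac{\Delta_eX}{\ell\Delta_e\mu}\Big\rfloor,\qquad b_e=\Delta_e(\mu-T_i\mu)-\ell(J_e+1)\Delta_e\mu.$$

3. Suppose that $e$ is exceptional. We take $b_e=2^{-n}\lfloor2^n\Delta_eY\rfloor$.

Since $\mathbb EJ_e\le1/\ell$ and $\mathbb EY=\mu$, in all three cases
$$\mathbb Eb_e\ge\Delta_e(\mu-T_i\mu)-(\ell+1)\Delta_e\mu\cdot\mathbf 1\{i\text{ is a direction of }e\}-2^{-n}.$$

We next bound $H(b)$. On $z\ge0$, the function $\log\mathbb P\{\Delta_eX\ge z\}$ is concave, because $\Psi$ is. It vanishes at zero, and by Markov's inequality it is at most $-\log2$ at $z=2\Delta_e\mu$. Consequently $\mathbb P\{J_e\ge k\}\le n^{-3k}$, and $H(J_e)=O(n^{-2})$. There are fewer than $n2^n$ squares in case 2.

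In case 3, $\Delta_eY$ has variance at most four, so $H(b_e)=O(n)$. Altogether $H(b)=O(2^n/n)$. Finally,
$$2^{-n}\sum_e\lambda_e=Z\big(|C|(|C|-n)/2\big)\le n^2,$$
so the errors $2^{-n}$ are negligible. Lemma 1 now gives (6).

To use (6), define
$$f_i=\frac{\partial_i\mu-\partial_i\mu(\emptyset)}{\omega_i(\mu)}.$$
This function is non-decreasing, does not depend on player $i$, and has $f_i(\emptyset)=0$ and $f_i(N)=1$. Since $\mu-T_i\mu=\chi_i\partial_i\mu$ and $Z(\chi_i)=0$,
$$Z(\mu-T_i\mu)=\omega_i(\mu)\big(\alpha_1+\langle\zeta,\chi_if_i\rangle\big).\tag{7}$$

For $k\ne i$, averaging over the coordinates $i$ and $k$ gives
$$\langle\chi_if_i,\chi_kf_k\rangle=\tfrac14\langle\partial_kf_i,\partial_if_k\rangle\le\tfrac14\langle\partial_kf_i,1\rangle=\tfrac12\langle f_i,\chi_k\rangle.$$
The $\chi_k$ are orthonormal, so every $B\subseteq N$ satisfies
$$\Big\|\sum_{i\in B}\chi_if_i\Big\|^2\le|B|\,(1+\sqrt n/2)\le|B|\sqrt n.$$

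Take $B=\{i:\langle\zeta,\chi_if_i\rangle\le-\alpha_1/2\}$. Cauchy–Schwarz gives $|B|\alpha_1/2\le(|B|\sqrt n)^{1/2}$. By Lemma 2(b), $\alpha_1\ge5n^{-1/4}$, and hence $|B|<n/4$.

At least $n/2$ players have $q_i\le4/n$, and at least $n/4$ of these lie outside $B$. For them, (6) and (7) give $\omega_i(\mu)\alpha_1/2=O(\log n/n)$. ∎

### C. Existence of stable coalition

**Theorem 1.** *Let $v$ be any supermodular ground truth, let $\sigma>0$, and let $g=\phi(\mu)$. With probability at least $1-e^{-c\sqrt n}$, an opinion $X$ satisfies*
$$g(S)\ge X(S)+c\sigma/n\quad\text{for every proper }S.$$

*Proof.* Fix a proper $S$. Put $s=|S|$, $s'=n-s$ and $r=\min(s,s')$. Let $R$ contain each member of $S$ with probability $a$ and each other player with probability $b$, independently. Define $F_x(a,b)=\mathbb E_R\,x(R)$. For supermodular $x$,
$$\partial_a\partial_bF_x=\sum_{i\in S,\,j\notin S}\mathbb E_R\,\partial_i\partial_jx(R)\ge0.$$
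Write $I_Q(x)$ for the integral of this derivative over a region $Q\subseteq[0,1]^2$, and put $\phi_S=\sum_{j\in S}\phi_j$.

Owen's formula [11] states that $\phi_S(x)=\int_0^1(\partial_aF_x)(p,p)\,dp$. Also $x(S)=\int_0^1(\partial_aF_x)(p,0)\,dp$. Therefore
$$\phi_S(x)-x(S)=I_{\{b\le a\}}(x).\tag{8}$$

Take
$$Q=\Big[\tfrac12,\ \tfrac12+\tfrac1{2\sqrt s}\Big]\times\Big[\tfrac12-\tfrac1{2\sqrt{s'}},\ \tfrac12\Big]\subseteq\{b\le a\}.$$
On $Q$, the density of $R$ relative to the uniform law has squared norm
$$\big(1+(2a-1)^2\big)^s\big(1+(2b-1)^2\big)^{s'}\le\exp(2)<8.$$
By Lemma 3 and Cauchy–Schwarz, $R$ is good with probability at least $1/2$. Hence
$$I_Q(\mu)\ge\delta\sqrt{ss'}/8\ge\rho,\qquad\text{where }\rho:=\delta\sqrt{rn}/12\ge c\sqrt r/n.\tag{9}$$
We show that $X(S)\le g(S)-\rho/2$ with high probability.

*Coalitions with $r\ge20\log n$.* The rectangle $Q'=[\frac34,1]\times[0,\frac14]$ lies in $\{b\le a\}$ and is disjoint from $Q$. Put
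$$L(x)=x(S)+I_{Q'}(x)=F_x(\tfrac34,0)+F_x(1,\tfrac14)-F_x(\tfrac34,\tfrac14).$$
Then $X(S)\le L(X)$, while (8) and (9) give $L(\mu)\le g(S)-\rho$. Moreover,
$$\mathrm{Lip}(L)\le3(5/8)^{r/2}\le n^{-4}.$$
By (2), the failure probability is at most $2e^{-cn^6}$. This allows a union bound over all such $S$.

*Coalitions with $r<20\log n$.* By (8), $X(S)\le\phi_S(X)-I_Q(X)$. The functional $I_Q$ is a signed sum of the values of $F$ at the four corners of $Q$, so $\mathrm{Lip}(I_Q)=O(2^{-n/2})$. Thus $I_Q(X)\ge3\rho/4$ except with probability at most $e^{-n}$.

Put $\xi=X-\mu$ and $d_S=\sum_{j\in S}d_j$. It remains to show that
$$\phi_S(X)-g(S)=\sum_{C\text{ proper}}d_S(C)\xi(C)\le\rho/4.$$
Up to sign, $d_S$ is a sum of $r$ vectors $d_j$. By (1),
$$\sum_{|C|=k}d_j(C)^2=\Big[\binom nk k(n-k)\Big]^{-1}.$$
The coefficients $d_S(C)$ with $2\le|C|\le n-2$ therefore have Euclidean norm $O(rn^{-3/2})$. By (2), their contribution exceeds $\rho/8$ with probability at most $2e^{-cn/r}$.

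Now consider the $2n$ coefficients with $|C|\in\{1,n-1\}$. Of these, $2r$ have size at most $1/n$, and the rest have size $r/(n(n-1))$. Their Euclidean norm is $O(\sqrt r/n)$, and their absolute sum is $O(r/n)$. There are two cases.

If $\alpha<20n^{-1/4}$, then $\rho\ge c\sqrt r\,n^{-3/4}$. By (2), these terms contribute more than $\rho/8$ with probability at most $2e^{-c\sqrt n}$.

Otherwise, let $G$ be the set of players given by Lemma 4. For any $C$, consider the identity
$$x(C)=\frac1{|G|}\sum_{i\in G}\big[x(C\triangle\{i\})+\chi_i(C)\partial_ix(C)\big].$$
On $\mathcal K$ we have $x(\{i\})\le\partial_ix(C)\le v(N)-x(N\setminus i)$. Substituting these bounds gives affine functionals with $L^-(x)\le x(C)\le L^+(x)$ and
$$\mathrm{Lip}(L^\pm)=O(n^{-1/2}),\qquad L^+(\mu)-L^-(\mu)=\frac1{|G|}\sum_{i\in G}\omega_i(\mu)=O(n^{-3/4}\log n).$$
Apply (2) to $L^\pm$. Except with probability $e^{-cn^{3/5}}$, we obtain $|\xi(C)|\le n^{-1/5}$ for all $2n$ coalitions in question. Their contribution is then $O(rn^{-6/5})\le\rho/8$.

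There are $n^{O(\log n)}$ coalitions with $r<20\log n$, so a union bound finishes the proof. ∎

**Corollary 1.** *Suppose that the players have a common variance, or that $v$ is symmetric and the variances are arbitrary. With probability at least $1-ne^{-c\sqrt n}$, one allocation lies in the Bayesian core initially and at every step of truthful exchange, on every network.*

*Proof.* In both cases $\phi(\mu)$ is the same for all players; in the second it is the equal split. Apply Theorem 1 to each player. When all $u_j=0$, the update (3) takes convex combinations, which preserve the constraints. ∎

*Remark 1.* When $v(N)$ is known, Proposition 1 of [6] therefore fails for every ground truth if the variances are equal. For $v(C)=(|C|/n)^2$ it fails for every choice of variances. Its proof treats the samples as Gaussian and does not account for the truncation.

## IV. Stable coalition with strategic players

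### A. The margin cannot be improved

**Lemma 5.** *Suppose that $v$ is symmetric and $\big|v(C)-|C|v(N)/n\big|\le M$ for all $C$, where $1\le M\le c\sqrt n$ with $c$ sufficiently small. Write $\mu(C)=f(|C|)$ and $f''(s)=f(s+1)-2f(s)+f(s-1)$. Then*
$$\omega_i(\mu)=\sum_{s=1}^{n-1}f''(s)=O(M/n),\qquad\sum_{|s-n/2|\ge n^{2/3}}f''(s)\le e^{-n^{1/3}}.$$

*Proof.* After subtracting $|C|v(N)/n$, we may assume that $v(N)=0$. Then $\|\mu\|\le M+1$ by Lemma 2(a).

Each coalition size accounts for a fraction $O(n^{-1/2})$ of all coalitions. By Lemma 3, at least $c\sqrt n$ sizes $s\in[n/4,3n/4]$ therefore have $f''(s)\ge\delta$. For $k$ in the same interval,
$$-f(k)=\sum_s\frac{\min(k,s)\,(n-\max(k,s))}n\,f''(s)\ge cn^{3/2}\delta.$$
It follows that $\alpha+n^{-1/2}\ge c/M$. By the upper bound on $M$ and Lemma 2(b), both $\alpha_0$ and $\alpha_1$ are at least $n^{-1/2}+c/M$.

Let $\pi_s$ be $2^{-n}$ times the total price of the squares of level $s$. Then
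$$\pi_s=Z\big((|C|-s)_+\big)=Z\big((s-|C|)_+\big).$$
For $s\ge n/2$ we have $(|C|-s)_+\le(n-s)\big|2|C|/n-1\big|$, and the right side has norm $(n-s)n^{-1/2}$. Lemma 2(a,b) gives $\pi_s\ge(n-s)(\alpha_1-n^{-1/2})$. The case $s\le n/2$ is symmetric. Hence
$$\pi_s\ge c\min(s,n-s)/M.$$

Since $\sum_s\pi_sf''(s)=Z(\mu)\le1$, the levels with $|s-n/2|<n^{2/3}$ contribute $O(M/n)$ to $\sum_sf''(s)$. By Hoeffding's inequality, the other levels contain at most $2n^22^ne^{-2n^{1/3}}$ squares. Each square has $\lambda_e\Delta_e\mu\le1$, so these levels contribute $O(Mn^2e^{-2n^{1/3}})\le e^{-n^{1/3}}$. ∎

*Remark 2.* For any allocation within the budget, the margins of $\{i\}$ and $N\setminus i$ sum to at most $\omega_i(X)$. Lemma 5 with $M=1$ thus shows that the order $\sigma/n$ in Theorem 1 is optimal.

### B. Necessary and sufficient risk aversion

Define
$$a_{ij}=\sum_{k\ge1}\Big(\frac{(W^k)_{ij}}{t_j}-1\Big),\qquad\Gamma(W)=\max_{i,j}|a_{ij}|.$$

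**Theorem 2.** *Let $W$ be irreducible and aperiodic. Suppose that every initial opinion has the law of $X$, with a common variance $\sigma^2$, and that opinions follow (3) and (4). Let $P$ be the probability that the limiting opinions have a non-empty Bayesian core.*

*(a) For every supermodular ground truth, $p_o\ge A\theta\,\Gamma(W)/\sigma$ implies $P\ge1-ne^{-c\sqrt n}$.*

*(b) Suppose that $\Gamma(W)>0$, that $v$ is symmetric, and that $\big|v(C)-|C|v(N)/n\big|\le M\sigma$ for all $C$, where $1\le M\le c\sqrt n$. Then*
$$P\le\frac{AM\sigma p_o}{\theta\,\Gamma(W)}.$$

*Proof.* Since $\sum_jt_ju_j=0$, the series $y=\sum_{k\ge1}W^ku$ converges. It satisfies $y=W(y+u)$ and $\sum_it_iy_i=0$. Hence the differences $v_i[k]-y_i$ follow the consensus iteration with matrix $\theta W+(1-\theta)I$. Therefore
$$v_i[\infty]=\hat v+y_i,\qquad\hat v=\sum_jt_jv_j[0],\qquad y_i=\frac\theta{2p_o}\sum_ja_{ij}d_j.$$

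(a) By Theorem 1, with the stated probability, $g(S)\ge\hat v(S)+c\sigma/n$ for all proper $S$. By (1), $|y_i(S)|\le\theta\Gamma/(np_o)$. For large $A$ this is below the margin, so $g$ remains in the Bayesian core.

(b) Let $\bar a_i=n^{-1}\sum_ja_{ij}$. By (1),
$$y_i(\{j\})=-y_i(N\setminus j)=\frac{\theta\,(a_{ij}-\bar a_i)}{2p_o(n-1)}.$$
Choose a row $i$ with an entry of absolute value $\Gamma$. Because $\sum_jt_ja_{ij}=0$, the entries of this row span an interval of length at least $\Gamma$. So $|a_{ij}-\bar a_i|\ge\Gamma/2$ for some $j$. Since $\sum_lt_ly_l=0$, there are then players $k$ and $l$ with
$$y_k(\{j\})-y_l(\{j\})\ge\frac{\theta\Gamma}{4np_o}.$$

A non-empty Bayesian core requires $v_k[\infty](\{j\})+v_l[\infty](N\setminus j)\le v(N)$. This implies $\omega_j(\hat v)\ge\theta\Gamma/(4np_o)$. The variable $\omega_j(\hat v)$ is non-negative, and by Lemma 5 its mean is $O(M\sigma/n)$. Markov's inequality gives the claim. ∎

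Part (b) applies with $M=1$ to the strictly supermodular ground truth
$$v(C)=(1-\epsilon)\frac{|C|}n+\epsilon\Big(\frac{|C|}n\Big)^2,\qquad\epsilon=\min(1,\sigma).$$
So on every such network, the risk aversion needed to ensure $P\ge1/2$ for all ground truths is $\Theta(\theta\,\Gamma(W)/\sigma)$.

*Remark 3.* Let $\tau_{ij}$ be the mean first passage time from $i$ to $j$, with $\tau_{jj}=1/t_j$. The fundamental matrix identities [12] give
$$a_{ij}=\sum_lt_l\tau_{lj}-\tau_{ij}.$$
Passage times were used earlier to measure the effect of forceful agents on a consensus [13].

If every player uses the weights $t$, then $\Gamma=0$. For the complete network $W=\frac12I+\frac1{2n}\mathbf 1\mathbf 1^\top$, we have $\Gamma=n-1$. For the ring with weight $1/2$ on oneself and $1/4$ on each neighbor, $\Gamma=\Theta(n^2)$.

## V. Examples that limit the results

By Theorem 1, at least $e^{c\sqrt n}$ opinions of a common variance are needed before their constraints conflict with probability $1/2$. The first example shows that the worst case is indeed exponential in a power of $n$.

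**Proposition 1.** *For $\sigma=1$, there are strictly supermodular ground truths for which $\lceil e^{52n^5}\rceil$ independent opinions have an empty Bayesian core with probability tending to one.*

*Proof.* Let $a=10\sqrt n$ and
$$v(C)=a\binom{|C|}2+an^2\,\mathbf 1\{C=N\}.$$
Let $E_j$ be the event that $x-v$ lies in $[an^2-1,an^2]$ at $N\setminus j$ and in $[-a/4,a/4]$ elsewhere.

Raising $x(N\setminus j)$ lowers only squares with corner $N$. These have $\Delta_ev=a+an^2$, and all other squares have $\Delta_ev=a$. Thus $E_j\subseteq\mathcal K$, and
$$\mathbb P\{X\in E_j\}\ge\gamma(E_j)\ge e^{-51n^5}.$$
With probability tending to one, every $E_j$ therefore occurs among the opinions.

On $E_j$ we have $v(N)-x(N\setminus j)\le a(n-1)+1<v(N)/n$. A stable allocation would satisfy $g(N\setminus j)>(1-1/n)v(N)$ for all $j$. Summing over $j$ contradicts the budget. ∎

The second example shows that Corollary 1 does not extend to arbitrary variances and arbitrary ground truths together.

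**Proposition 2.** *There are strictly supermodular ground truths with $v(N)=1$ for which two opinions, with $\sigma_1=2^{-n}$ and $\sigma_2=1$, already make the Bayesian core empty with probability tending to one.*

*Proof.* Fix $B\subseteq N$ with $|B|=\lceil\sqrt n\rceil$, and put
$$v(C)=(1-2^{-n})\,\mathbf 1\{B\subseteq C\}+2^{-n}(|C|/n)^2.$$
By Lemma 2(a) and scaling, $\mathbb E(v_1(B)-v(B))^2\le2^{-n}$. So $v_1(B)\ge1/2$ with probability tending to one.

Let $\mu$ be the mean of $v_2$. Let $\mu'$ be the mean opinion for the symmetric ground truth $\mathbf 1\{C=N\}$ with variance one. The Lipschitz property in Section II-B gives $\|\mu-\mu'\|\le2^{1-\sqrt n/2}$.

Fix $j$, and let $\bar x(s)$ be the average of $x$ over the $s$-subsets of $N\setminus j$. This is convex in $s$ when $x$ is supermodular. With $k=\lceil n/2+n^{2/3}\rceil$, it follows that
$$x(N\setminus j)\ge L_j(x):=\bar x(k)+(n-1-k)\big(\bar x(k+1)-\bar x(k)\big).$$
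The two bounds of Lemma 5, with $M=1$, give
$$L_j(\mu')\ge\mu'(N\setminus j)-ne^{-n^{1/3}}\ge1-O(1/n),$$
where the last step also uses $\mu'(\{j\})\le1/n$.

By Stirling's formula, $\mathrm{Lip}(L_j)\le2^{-n/2}e^{O(n^{1/3})}$. Hence $|L_j(\mu)-L_j(\mu')|=o(1/n)$. By (2), with probability tending to one, $v_2(N\setminus j)\ge1-O(1/n)$ for all $j$.

The second opinion then forces $g_j\le A/n$ for all $j$, so $g(B)=O(n^{-1/2})$. The first opinion forces $g(B)\ge1/2$, a contradiction. ∎

## VI. Conclusions and future work

When the grand coalition's value is known and the players are equally precise, truncated normal opinions admit a stable allocation with high probability, without any exchange. Strategic exchange can destroy this stability. At the equilibrium (4), the worst-case risk aversion needed to preserve it is $\Theta(\theta\,\Gamma(W)/\sigma)$.

Three questions remain open. The worst-case number of opinions needed for a conflict is located only between $e^{c\sqrt n}$ and $e^{O(n^5)}$. Proposition 2 uses very different variances, and we do not know whether a bounded ratio suffices. Finally, our results do not cover players who also disagree about $v(N)$.
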